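\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bt}{{\bm\theta}}

\begin{document}
\title{Many Queries for the Price of One: Minimax Federated Convex Learning with Pure Differential Privacy in Every Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL) without a trusted server, each client must make its entire sequence of replies differentially private. Under pure differential privacy (DP), the usual Laplace replies need noise proportional to the number $T$ of queries, which forces training to stop early. We show that this loss is avoidable, and we determine the true cost of pure DP for convex losses up to logarithmic factors. Suppose the gradients lie in a symmetric convex body $K\subset\R^p$ and the model lies in another such body $\Theta$. For arbitrarily heterogeneous clients with budgets $\epsilon_i\le1$, at least $p/\epsilon_i$ records each and $n$ records in total, the minimax excess empirical risk over all interactive protocols is
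\[
\frac1n\Big(\sum_i\epsilon_i^{-2}\Big)^{1/2}\,\inf_{A}\ w(AK)\,w(A^{-\top}\Theta)
\]
up to logarithmic factors, where $w$ is the Gaussian width and $A$ ranges over invertible matrices. Estimating a single average gradient is already this hard. The upper bound rests on a new way of replying: each record answers with a sequence that is as useful as its gradients but is easy to track through Gaussian noise. Gaussian noise of order $\sqrt T$, together with rarely used decoy sequences, then gives pure DP against an adaptive server. The result is information-theoretic, and we do not give an efficient implementation.
\end{abstract}

\section{Introduction}

\IEEEPARstart{I}{n} federated learning (FL), a parameter server (PS) trains a model by repeatedly querying clients that keep their records to themselves \cite{mcmahan}. A client that does not trust the PS protects these records by requiring differential privacy (DP) \cite{dmns} for its whole sequence of replies. Each further reply helps the optimization, but it draws on the same privacy budget.

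Zhou et al.\ \cite{zhou} quantified this conflict for gradient replies. Gaussian noise gives $(\epsilon,\delta)$-DP, and their error bound for it stays bounded as the number $T$ of queries grows. Laplace noise on $\ell_1$-bounded gradients gives pure DP. There the variance of a reply is proportional to $T^2$, their bound diverges linearly, and training should stop at a finite $T$. They tuned $T$ and the participation rate within this one algorithm. Behind the tuning lies a question about all algorithms: \emph{how much accuracy must pure DP cost if the PS may ask anything, as often as it likes, and the clients may reply in any way?}

The answer has to depend on the set $K\subset\R^p$ that contains the gradients and on the set $\Theta$ that contains the model. Already in \cite{zhou} these have different shapes, since gradients are bounded in $\ell_1$ and models are compared in $\ell_2$. We answer the question for every pair of symmetric convex bodies. Let client $i\in\{1,\dots,N\}$ have $n_i$ records and budget $\epsilon_i$, let $n=\sum_in_i$, and put
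\begin{equation}\label{eq:W}
\nu=\frac1n\Big(\sum_{i=1}^N\frac1{\epsilon_i^2}\Big)^{1/2},\qquad
W(K,\Theta)=\inf_{A\text{ invertible}}w(AK)\,w(A^{-\top}\Theta),
\end{equation}
where $w$ denotes Gaussian width. If $\epsilon_i\le1$ and $n_i\epsilon_i\ge p$ for all $i$, we prove that the minimax excess risk $\mathcal R^*$ satisfies
\begin{equation}\label{eq:main}
\frac{c\,W(K,\Theta)\,\nu}{\log^4(2p)}\ \le\ \mathcal R^*\ \le\ C\,W(K,\Theta)\,\nu\,\log^{5/2}\frac{2pN}{\nu}.
\end{equation}
Throughout, $c$ and $C$ are positive universal constants. No smoothness is assumed, and the clients' data may be unrelated.

Our contributions are the following.
\begin{itemize}
\item We give a pure-DP protocol whose noise per reply grows like $\sqrt T$ up to logarithms, for every gradient set $K$ and against any adaptive PS. It attains the upper bound in \eqref{eq:main}.
\item We prove the lower bound in \eqref{eq:main} for all interactive protocols. It also holds for estimating one average gradient, so an entire training run costs no more than one query, up to logarithms.
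\item For the strongly convex, $\ell_1$-bounded problem of \cite{zhou}, the optimized bound on the squared error improves from order $\nu$ to order $\nu^2$ up to logarithms, which is optimal.
\end{itemize}

Sec.~\ref{sec:related} reviews earlier work and Sec.~\ref{sec:prelim} fixes the model. Sec.~\ref{sec:framework} presents the protocol and its privacy guarantee. Sec.~\ref{sec:upper} bounds its error, Sec.~\ref{sec:lower} gives the lower bound, and Sec.~\ref{sec:conclusion} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:related}

\subsection{FL without a Trusted Server}
Laplace gradient replies were analyzed by Wu et al.\ \cite{wu} and by Zhou et al.\ \cite{zhou}. Lowy and Razaviyayn \cite{lowy} obtained optimal rates for convex losses without a trusted server, and Gao et al.\ \cite{gao} extended the population guarantees to heterogeneous clients. These optimal rates concern $(\epsilon,\delta)$-DP and Euclidean geometry. They use the square-root composition of Gaussian noise, which does not hold for general pure-DP mechanisms.

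\subsection{Geometry and Pure DP}
With a trusted curator, the optimal pure-DP risk in Euclidean geometry is of order $p/(n\epsilon)$ \cite{bst}. Talwar et al.\ \cite{ttz} brought the Gaussian width of the domain into $(\epsilon,\delta)$-DP optimization. Ghazi et al.\ \cite{ghazi} studied sparse and $\ell_1$-bounded gradients on Euclidean domains. For unit bounds their pure-DP rate is $\min\{(\log p/(n\epsilon))^{1/3},\,p/(n\epsilon)\}$, and they asked whether the smaller rates of mean estimation are attainable. When $n\epsilon\ge p$, our bound is $\sqrt p/(n\epsilon)$ up to logarithms, which is that smaller rate. Hardt and Talwar \cite{ht} related the pure-DP error of a single batch of linear queries, measured in $\ell_2$, to the geometry of $K$. Inequality \eqref{eq:main} is a counterpart for interactive, federated optimization in every geometry.

Several recent works remove the $\delta$ from approximate-DP methods. Lin et al.\ \cite{lin} post-process the output. For query release, Fitzsimons \cite{fitz} uses a likelihood envelope and Zou \cite{zou} smooths the input with Laplace noise. Our decoys are related in spirit to input smoothing. Our records, however, range over all convex functions and the replies are produced online, so a bound in terms of the size of the data universe would not suffice.

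\subsection{Tools from Other Areas}
We treat minimization as a game against the convex conjugate \cite{aw}, and we obtain an online strategy from a Bayesian one by minimax duality \cite{aabr}. The PS uses Gaussian smoothing as in \cite{alst}. For a fixed vector, Gaussian width is known to control the information revealed by a Gaussian observation; see \cite{mourtada}. Lemma~\ref{lem:track} extends this fact to sequences that are close to martingales, and we combine it with chaining of mutual information in the style of \cite{aav}. Lemma~\ref{lem:geometry} applies $K$-convexity to an optimal factorization, as Dadush et al.\ \cite{dntt} did for vector balancing.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Learning Problem}
Let $K\subset\R^p$ be an origin-symmetric convex body, and let $\Theta\subset\R^p$ be compact and convex with more than one point. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_K$ for the norm with unit ball $K$, and $h_S(x)=\max_{s\in S}\ip sx$. A record is identified with its loss function.

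\begin{assumption}
Every record belongs to the class $\mathcal F$ of convex functions $f:\Theta\to\R$ with $|f(\theta)-f(\theta')|\le h_K(\theta-\theta')$ for all $\theta,\theta'\in\Theta$.
\end{assumption}

This holds whenever the subgradients of $f$ lie in $K$. Let $F$ be the average of all $n$ losses, and let $\theta^*$ minimize $F$ on $\Theta$. The \emph{risk} of a protocol with output $\hat\theta\in\Theta$ is the supremum of $\E F(\hat\theta)-F(\theta^*)$ over all datasets.

Put $f^*(g)=\max_{\theta\in\Theta}\{\ip g\theta-f(\theta)\}$. Then
\begin{equation}\label{eq:fenchel}
f(\theta)=\max_{g\in K}\{\ip g\theta-f^*(g)\}\qquad(\theta\in\Theta).
\end{equation}
Indeed, the maximum is attained at any subgradient of the convex extension $x\mapsto\min_{\theta'\in\Theta}\{f(\theta')+h_K(x-\theta')\}$, and these subgradients lie in $K$.

\subsection{Differential Privacy}
A protocol has finitely many rounds. Each message is computed from the sender's own records, its private coins and the earlier messages. The PS holds no records. The transcript $\Pi$ consists of all messages and the output of the PS.

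\begin{definition}
A protocol is \emph{private} if, for every $i$, replacing one record of client $i$ changes the probability of any event about $\Pi$ by a factor of at most $e^{\epsilon_i}$. The infimum of the risk over private protocols is $\mathcal R^*$.
\end{definition}

\subsection{Gaussian Width}
Let $Z$ be a standard Gaussian vector in $\R^p$ and let $w(S)=\E h_S(Z)$. Set $\rho=\max_{g\in K}\|g\|$ and $M=\max_{\theta,\theta'\in\Theta}h_K(\theta-\theta')$. Comparison with a segment and the Gaussian Poincar\'e inequality give
\begin{equation}\label{eq:basic}
\rho\le\sqrt{\pi/2}\;w(K),\qquad \E h_K(Z)^2\le3w(K)^2,\qquad M\le\rho\operatorname{diam}\Theta\le\pi\,w(K)w(\Theta).
\end{equation}
The change of variables $(K,\Theta)\mapsto(AK,A^{-\top}\Theta)$ leaves the learning problem unchanged. Hence an upper bound in terms of $w(K)w(\Theta)$ yields one in terms of $W(K,\Theta)$.

\section{FL Framework with Decoy Noise}\label{sec:framework}

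The gradients of a nonsmooth loss at $T$ different points can be unrelated to each other, which makes them expensive to release. We therefore change what the clients reply, as well as the noise they add.

\subsection{Reply Rules and Decoys}
Fix a power of two $T\ge2$. Fix a finite set $\Theta_0\subset\Theta$ such that every point of $\Theta$ is within $h_K$-distance $M/T$ of $\Theta_0$. A query sequence is $\bt=(\theta_1,\dots,\theta_T)\in\Theta_0^T$, and $\bar\theta$ is its average. Bold letters denote sequences, viewed as vectors in $\R^{pT}$.

\begin{definition}
A \emph{reply rule} assigns a vector $g_t=g_t(f,\theta_{\le t})\in K$ to every $f\in\mathcal F$ and every query prefix. A \emph{decoy} is a family $(\mathcal E_\bt)_{\bt\in\Theta_0^T}$ of laws of a sequence $\bm e=(e_1,\dots,e_T)$, such that the law of $e_{\le t}$ depends only on $\theta_{\le t}$. For $\bm r\in\R^{pT}$ we set
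\[
\Lambda_\bt(\bm r)=\log\Big(1+\E_{\bm e\sim\mathcal E_\bt}\big[\cosh\ip{\bm e}{\bm r}\,\exp(-\|\bm e\|^2/2)\big]\Big).
\]
\end{definition}

A decoy uses no data, and it can be sampled online as the queries arrive.

To find a good reply rule, suppose first that $(f,\bt)$ has a known distribution. A record can then reply with the conditional expectation of its gradient at the \emph{final} average $\bar\theta$. These replies form a martingale. The next lemma shows that noisy observations of a whole martingale obey the information bound that holds for one fixed vector. It also tolerates a change of distribution.

\begin{lemma}[Tracking a martingale]\label{lem:track}
Let $P$ and $Q$ be laws on a finite space with $\KL(Q\|P)\le\kappa$, and let $(\mathcal H_t)_{t\le T}$ be a filtration. Let $(\theta_t)$ be adapted, and let $(g_t)$ be a $K$-valued martingale under $P$. Sample from $Q$, and put $y_t=\lambda g_t+z_t$, where $\lambda>0$ and the $z_t$ are fresh standard Gaussian vectors. Then
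\[
\sum_{t=1}^TI(g_t;y_t\mid\theta_{\le t},y_{<t})\le\lambda\sqrt T\,w(K)\big(1+\sqrt{3\kappa}\,\log_2T\big).
\]
\end{lemma}

An observer who sees little information can be imitated without the data, and these imitations will be our decoys. Minimax duality then removes the assumed distribution.

\begin{theorem}[Existence of replies and decoys]\label{thm:exist}
There are a reply rule and a decoy such that, for all $f\in\mathcal F$, $\bt\in\Theta_0^T$ and $\bm r\in\R^{pT}$, the reply sequence $\bm g=(g_t(f,\theta_{\le t}))_{t\le T}$ satisfies
\begin{align}
\sum_{t=1}^T\big[\ip{g_t}{\theta_t}-f^*(g_t)\big]&\ge Tf(\bar\theta)-M,\label{eq:useful}\\
|\ip{\bm g}{\bm r}|&\le\sqrt T\Big(\rho\,\Lambda_\bt(\bm r)+C_0\,w(K)\log^{5/2}(2pT)\Big).\label{eq:hidden}
\end{align}
Here $C_0$ is a universal constant.
\end{theorem}

Lemma~\ref{lem:track} and Theorem~\ref{thm:exist} are proved in Appendices~\ref{app:track} and~\ref{app:exist}. True gradients satisfy \eqref{eq:useful}, and this is the only property of gradients that the PS needs. Inequality \eqref{eq:hidden} will give privacy.

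\subsection{FedDecoy Algorithm}
Take the reply rule and the decoy of Theorem~\ref{thm:exist}, and set
\[
\delta=\frac1{NT},\qquad
\Delta=\sqrt T\Big(\rho\log(1+1/\delta)+C_0\,w(K)\log^{5/2}(2pT)\Big),\qquad
\sigma_i=\frac{2\Delta}{\epsilon_i}.
\]
\begin{itemize}
\item{\bf Step 1 (Setup):} Client $i$ secretly draws $k_i\ge0$ with $\Pr\{k_i=k\}=(1-\delta)\delta^k$. It starts $k_i$ independent copies of the decoy and multiplies each copy by its own uniform random sign. Call the results $\bm e^{i,1},\dots,\bm e^{i,k_i}$.
\item{\bf Step 2 (Query):} In round $t$, the PS chooses $x_t\in\Theta$ from the earlier replies. It broadcasts a point $\theta_t\in\Theta_0$ with $h_K(\theta_t-x_t)\le M/T$.
\item{\bf Step 3 (Reply):} Client $i$, which holds the records $\mathcal D_i$, draws a fresh standard Gaussian vector $z_t^i$ and returns
\[
\sum_{f\in\mathcal D_i}g_t(f,\theta_{\le t})+\sigma_i\Big(z_t^i+\sum_{l=1}^{k_i}e_t^{i,l}\Big).
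\]
\item{\bf Step 4 (Aggregation):} The PS lets $\hat g_t$ be the sum of the replies divided by $n$. If $t<T$ it returns to Step 2. Otherwise it outputs $\bar\theta$.
\end{itemize}

\begin{theorem}[Pure privacy]\label{thm:privacy}
The sequence of replies of client $i$ is $(\epsilon_i,0)$-DP. This holds however the queries in $\Theta_0$ are chosen, even if the PS and all other clients collude.
\end{theorem}

The proof is in Appendix~\ref{app:privacy}.

{\bf Remark:} The number $\delta$ is the probability that a client uses any decoy. It enters the accuracy analysis, and the privacy guarantee has no failure event. With probability at least $1-1/T$, all the noise in the protocol is Gaussian.

\section{Analysis of FedDecoy}\label{sec:upper}

Let $L=\log(2pNT)$ and $\sigma=2\Delta\nu$, so that $\sigma\le C\sqrt T\,w(K)\,\nu L^{5/2}$. Let $\bar g_t\in K$ be the average of $g_t(f,\theta_{\le t})$ over all $n$ records. We write $\E_0$ for expectation conditioned on $k_1=\dots=k_N=0$. Under this conditioning, $\hat g_t=\bar g_t+\sigma z_t$ with fresh standard Gaussian vectors $z_t$.

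\subsection{Convergence Rate for Convex Losses}

\begin{lemma}[Reduction to linear regret]\label{lem:reduction}
For every way of choosing the points $x_t$,
\[
\E F(\bar\theta)-F(\theta^*)\le\frac1T\,\E_0\sum_{t=1}^T\ip{\bar g_t}{x_t-\theta^*}+\frac{3M}T.
\]
\end{lemma}

\begin{theorem}\label{thm:upper}
Let $\Psi(s)=\E h_\Theta(s+Z)$ and $\gamma=\sqrt{2/(T(\rho^2+\sigma^2))}$. If the PS chooses $x_t=\nabla\Psi(-\gamma\sum_{\tau<t}\hat g_\tau)$, then for every dataset
\[
\E F(\bar\theta)-F(\theta^*)\le C\,w(K)\,w(\Theta)\Big(\frac1{\sqrt T}+\nu\log^{5/2}(2pNT)\Big).
\]
\end{theorem}

Both statements are proved in Appendix~\ref{app:upper}. The hypotheses of \eqref{eq:main} imply $\nu\le1$. Its upper bound follows by changing variables and taking $T$ to be the smallest power of two with $T\ge2/\nu^2$.

{\bf Remark I:} The privacy term grows only polylogarithmically in $T$. Every client can therefore reply in every round, and asking polynomially too many queries costs only a constant factor.

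{\bf Remark II:} Suppose the PS sees only the sum of the replies, and the clients are honest and share a budget $\epsilon$. The Gaussian and geometric laws are infinitely divisible, so the clients can jointly generate the noise of one client that holds all the records. Theorem~\ref{thm:upper} then holds with $\nu=1/(n\epsilon)$, as for a trusted curator.

\subsection{Strongly Convex Losses with $\ell_1$-Bounded Gradients}

\begin{corollary}\label{cor:strong}
Let $K$ be the $\ell_1$ ball of radius $\xi_1$, and let $\mu>0$. There is a private protocol with $T\log_2T$ queries such that, whenever $F$ is $\mu$-strongly convex on $\Theta$,
\[
\E\|\hat\theta-\theta^*\|^2\le\frac{C\xi_1^2}{\mu^2}\Big(\frac1T+p\,\nu^2\log^6(2pNT)\Big).
\]
\end{corollary}

The proof is in Appendix~\ref{app:strong}.

{\bf Remark:} With $b$ clients per round, the bound in \cite[Theorem~3]{zhou} has a term of order $1/T$ and a noise term of order $(bT/N)\,p\xi_1^2\nu^2/\mu^2$. When the other parameters are fixed and $\nu\to0$, its minimum over $T$ is of order $\nu$. Corollary~\ref{cor:strong} replaces the number of replies $bT/N$ by a polylogarithm and reaches order $\nu^2$. It involves neither a smoothness constant nor the non-iid degree. We require the gradient bound on the compact set $\Theta$, whereas \cite{zhou} requires it along unconstrained iterates.

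\section{Analysis of Arbitrary Protocols}\label{sec:lower}

In this section $\Theta$ is also an origin-symmetric convex body, and $\epsilon_i\le1$ and $n_i\epsilon_i\ge p$ for all $i$. We compare learning with the \emph{one-query problem}. There every record is a vector in $K$, and a private protocol must output an estimate $\hat g$ of the average $\bar g$ of these vectors.

For a subspace $V$, let $Z_V$ be a standard Gaussian vector in $V$. Put $\ell_K(V)=\E\|Z_V\|_K$ and $\ell_\Theta(V)=\E\|Z_V\|_\Theta$.

\begin{lemma}[Lower bound from a subspace]\label{lem:subspace}
Let $V$ have dimension $k\ge1$. Every private protocol has risk at least
\[
\frac{c\,k^2\nu}{\ell_K(V)\,\ell_\Theta(V)}.
\]
In the one-query problem, the same bound holds for the worst case of $\E h_\Theta(\hat g-\bar g)$, and the worst case of $\E\|\hat g-\bar g\|^2$ is at least $ck^3\nu^2/\ell_K(V)^2$.
\end{lemma}

\begin{lemma}[Finding the subspace]\label{lem:geometry}
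After a change of variables, there is a subspace $V$ of some dimension $k\ge1$ with
\[
\frac{k^2}{\ell_K(V)\,\ell_\Theta(V)}\ge\frac{c\,W(K,\Theta)}{\log^4(2p)}.
\]
\end{lemma}

The lemmas are proved in Appendices~\ref{app:subspace} and~\ref{app:geometry}. Together they give the lower bound in \eqref{eq:main}.

\begin{theorem}\label{thm:lower}
Every private protocol, with any numbers of queries and replies, has risk at least $c\,W(K,\Theta)\,\nu/\log^4(2p)$. The same bound holds for the worst case of $\E h_\Theta(\hat g-\bar g)$ in the one-query problem.
\end{theorem}

{\bf Remark I:} Let $K$ and $\Theta$ be the unit balls of $\ell_{q_1}$ and $\ell_{q_2}$, with $1\le q_1,q_2\le\infty$. Use Theorem~\ref{thm:upper}, Lemma~\ref{lem:subspace} with $V=\R^p$, and the estimate $\E\|Z\|_q\le Cp^{1/q}\sqrt{\log(2p)}$. They show that $\mathcal R^*$ equals $p^{2-1/q_1-1/q_2}\,\nu$ up to logarithms. On a Euclidean ball this is $p\nu$ for $\ell_2$-bounded gradients and $\sqrt p\,\nu$ for $\ell_1$-bounded gradients.

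{\bf Remark II:} The privacy term of Corollary~\ref{cor:strong} is optimal up to logarithms in the worst case over $\Theta$. Take $\Theta=K/(2\mu)$ and the losses $\frac\mu2\|\theta\|^2-\frac12\ip g\theta$ with $g\in K$. Then $\theta^*=\bar g/(2\mu)$. Since $\ell_K(\R^p)\le p/\xi_1$, Lemma~\ref{lem:subspace} forces a squared error of at least $cp\xi_1^2\nu^2/\mu^2$.

\section{Conclusion and Future Work}\label{sec:conclusion}

For convex losses and clients with at least $p/\epsilon_i$ records, the cost of pure DP without a trusted server is $W(K,\Theta)\nu$ up to logarithms. Repeated querying and heterogeneous data add only logarithmic factors to the cost of one query. The early stopping required by Laplace gradient replies is thus a property of that algorithm.

Several questions remain. Our reply rule and decoy come from a minimax argument, and we do not know how to compute them efficiently. We have not determined the exact logarithmic factors, or the fewest queries that attain the optimal risk. Our upper bound also holds when $n_i\epsilon_i<p$, but we do not claim that it is optimal there.

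\appendices

\section{Proof of Lemma~\ref{lem:track}}\label{app:track}
\begin{proof}
Expectations are over $Q$ and the noise. Write $I_t=I(g_t;y_t\mid\theta_{\le t},y_{<t})$.

\emph{Step 1: Turning the observations into Gaussians.}
Given $(\theta_{\le t},y_{<t})$, the law of $y_t$ is a finite Gaussian mixture. Let $\tilde z_t$ be the image of $y_t$ under the Knothe--Rosenblatt map from this law to the standard Gaussian law. This map rearranges each coordinate monotonically, conditionally on the previous coordinates. The vector $\tilde z_t$ is a function of $(\theta_{\le t},y_{\le t})$, and it is standard Gaussian given $(\theta_{\le t},y_{<t})$. Hence $\tilde z_1,\dots,\tilde z_T$ are independent standard Gaussian vectors.

Talagrand's inequality \cite{talagrand} says that monotone rearrangement of a law on $\R$ to the standard Gaussian has mean squared displacement at most twice the divergence of that law from the Gaussian. Apply it to each coordinate and use the chain rule. The averaged divergence of the conditional law of $y_t$ is $\frac12(\E\|y_t\|^2-p)-I_t$, so
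\[
\E\|y_t-\tilde z_t\|^2\le\E\|y_t\|^2-p-2I_t.
\]
Expanding the left side gives $\E\ip{\tilde z_t}{y_t}\ge p+I_t$. By Cauchy--Schwarz, $\E\ip{\tilde z_t}{z_t}\le p$. Therefore
\begin{equation}\label{eq:It}
I_t\le\lambda\,\E\ip{\tilde z_t}{g_t}.
\end{equation}

\emph{Step 2: Bounding the drift under $Q$.}
Let $\kappa_t$ be the divergence of $Q$ from $P$ on $\mathcal H_t$, so $0\le\kappa_1\le\dots\le\kappa_T\le\kappa$. For $s<t$, the martingale property gives
\[
\E_Q[g_t\mid\mathcal H_s]-g_s=\E_Q[g_t\mid\mathcal H_s]-\E_P[g_t\mid\mathcal H_s].
\]
Since $\|g_t\|_K\le1$, the $K$-norm of this vector is at most the $\ell_1$ distance between the two conditional laws on $\mathcal H_t$. Pinsker's inequality and the chain rule yield
\begin{equation}\label{eq:drift}
\E\big\|\E_Q[g_t\mid\mathcal H_s]-g_s\big\|_K^2\le2(\kappa_t-\kappa_s).
\end{equation}

\emph{Step 3: Summing over time.}
Consider the dyadic subintervals of $\{1,\dots,T\}$. For each left child $J$, let $s(J)$ be its last element, let $t(J)$ be the last element of its parent, and let $S_J=\sum_{t\in J}\tilde z_t$. Telescoping $g_T-g_t$ along the ancestors of $\{t\}$ gives
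\[
\sum_{t=1}^T\ip{\tilde z_t}{g_t}=\Big\langle\sum_{t=1}^T\tilde z_t,\,g_T\Big\rangle-\sum_J\ip{S_J}{g_{t(J)}-g_{s(J)}}.
\]
The first term has expectation at most $\E h_K(\sum_t\tilde z_t)=\sqrt T\,w(K)$.

The vector $S_J$ is a function of $\mathcal H_{s(J)}$-measurable variables and of the independent noise. Inside the expectation we may thus replace $g_{t(J)}$ by $\E_Q[g_{t(J)}\mid\mathcal H_{s(J)}]$. By Cauchy--Schwarz, \eqref{eq:basic} and \eqref{eq:drift},
\[
\big|\E\ip{S_J}{g_{t(J)}-g_{s(J)}}\big|\le w(K)\sqrt{6|J|\,(\kappa_{t(J)}-\kappa_{s(J)})}.
\]
On each of the $\log_2T$ levels, the lengths $|J|$ sum to $T/2$ and the intervals $(s(J),t(J)]$ are disjoint. Each level therefore contributes at most $w(K)\sqrt{3T\kappa}$. Together with \eqref{eq:It}, this proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:exist}}\label{app:exist}
\begin{proof}
Replacing $(K,\Theta)$ by $(K/\rho,\rho\Theta)$, we may assume $\rho=1$. Then $w(K)\ge\sqrt{2/\pi}$. Since $\Lambda_\bt$ is even, it suffices to prove \eqref{eq:hidden} without the absolute value.

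\emph{Step 1: Reduction to finite distributions.}
Temporarily let each $e_t$ take values in the one-point compactification $\R^p\cup\{\infty\}$. The integrand defining $\Lambda_\bt$ extends continuously by zero to sequences with an infinite entry. At the end we replace every entry $\infty$ by $0$, which gives a decoy and can only increase $\Lambda_\bt$.

Reply rules form a product of copies of $K$, which is compact and convex. The extended decoys form a weakly compact convex set. For $\omega=(f,\bt,\bm r)$, define
\[
\Phi_1(\omega)=Tf(\bar\theta)-\sum_t\big[\ip{g_t}{\theta_t}-f^*(g_t)\big],\qquad
\Phi_2(\omega)=\frac{\ip{\bm g}{\bm r}}{\sqrt T}-\Lambda_\bt(\bm r).
\]
For fixed $\omega$, these are real-valued, continuous and convex functions of the pair (reply rule, decoy).

We use Fan's theorem \cite{fan}: a family of continuous convex functions on a compact convex set is simultaneously nonpositive at some point, provided that every finite convex combination of them is nonpositive at some point. It is therefore enough to show the following. For any two finitely supported laws $P_1,P_2$ of $\omega$, there are a reply rule and a decoy with
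\begin{equation}\label{eq:goal}
\E_{P_1}\Phi_1\le M,\qquad\E_{P_2}\Phi_2\le C_0\,w(K)\log^{5/2}(2pT).
\end{equation}

\emph{Step 2: The reply rule.}
Let $P=(TP_1+P_2)/(T+1)$, and let $\mathcal H_t$ be generated by $(f,\theta_{\le t})$. Using \eqref{eq:fenchel}, choose $u=u(\omega)\in K$ with $f(\bar\theta)=\ip u{\bar\theta}-f^*(u)$. Define
\[
g_t=\E_P[u\mid\mathcal H_t],
\]
and put $g_t=0$ at arguments $(f,\theta_{\le t})$ of probability zero.

Both $\theta_t$ and $f$ are $\mathcal H_t$-measurable. Thus $\E_P\ip{g_t}{\theta_t}=\E_P\ip u{\theta_t}$, and Jensen's inequality gives $\E_Pf^*(g_t)\le\E_Pf^*(u)$. Summing over $t$ shows that $\E_P\Phi_1\le0$. By \eqref{eq:fenchel}, we always have $\Phi_1\ge\sum_t(f(\bar\theta)-f(\theta_t))\ge-TM$. Hence
\[
T\,\E_{P_1}\Phi_1\le-\E_{P_2}\Phi_1\le TM,
\]
which is the first inequality of \eqref{eq:goal}.

\emph{Step 3: Filtering at every noise level.}
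From now on $\omega\sim P_2$. Let $\lambda_j=2^j/\sqrt T$. For $j\ge1$, use independent standard Gaussian vectors $z_t^j$ to define
\[
y_t^j=\lambda_jg_t+z_t^j,\qquad
g_t^j=\E[g_t\mid\theta_{\le t},y^j_{\le t}],\qquad
\mathcal I_j=\sum_tI(g_t;y_t^j\mid\theta_{\le t},y_{<t}^j).
\]
Also put $\bm g^0=0$ and $\mathcal I_0=1/2$.

We have $\KL(P_2\|P)\le\log(T+1)$. Lemma~\ref{lem:track} gives the first bound below. The second is the capacity bound for the Gaussian channel, followed by $\log(1+x)\le4x^{1/4}$. For $j\ge1$,
\[
\mathcal I_j\le C2^jw(K)\log^{3/2}(2T),\qquad
\mathcal I_j\le\frac{pT}2\log\Big(1+\frac{4^j}{pT}\Big)\le2(pT)^{3/4}2^{j/2}.
\]
Using the first bound for $j\le\lceil\frac32\log_2(pT)\rceil$ and the second for larger $j$, we obtain
\begin{equation}\label{eq:sumI}
\sum_{j\ge0}2^{-j}\mathcal I_j\le C\,w(K)\log^{5/2}(2pT).
\end{equation}

For a bounded random vector $X$ independent of $Z$, the I-MMSE identity \cite{gsv} states that $2I(X;X+Z)=\int_0^1\E\|X-\E[X\mid\sqrt sX+Z]\|^2\,ds$. The integrand is nonincreasing in $s$, so the integral is at least its value at $s=1$. Applying this conditionally in every round gives
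\begin{equation}\label{eq:mmse}
\lambda_j^2\,\E\|\bm g-\bm g^j\|^2\le2\mathcal I_j.
\end{equation}
This also holds for $j=0$, because $\|\bm g\|^2\le T$. In particular, $\bm g^j\to\bm g$ in $L^2$.

\emph{Step 4: The decoy.}
Given the queries, simulate the observations of level $j$ without $f$, by drawing each $y_t^j$ from its conditional law given $(\theta_{\le t},y^j_{<t})$. Let $Q_\bt^j$ be the law of the simulated sequence. The chain rule gives
\begin{equation}\label{eq:KL}
\E\,\KL\big(\mathrm{Law}(\bm y^j\mid\omega)\,\big\|\,Q_\bt^j\big)=\mathcal I_j\qquad(j\ge1).
\end{equation}
The sequence
\[
\bm e^j=\lambda_j(\bm g^j-\bm g^{j-1})
\]
is a bounded function of $(\bt,\bm y^j,\bm y^{j-1})$. Level $0$ has no observations. Let $\mathcal E_\bt^j$ be the law of this function when the two observation sequences are simulated independently. If the query prefix ever has $P_2$-probability zero, set all entries from that round on to zero. The first $t$ entries use only $\theta_{\le t}$, so
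\[
\mathcal E_\bt=\sum_{j\ge1}2^{-j}\mathcal E_\bt^j
\]
is a decoy.

\emph{Step 5: Chaining.}
Since $\exp x\le2\cosh x$,
\[
\log\E_{\bm e\sim\mathcal E^j_\bt}\exp\big(\ip{\bm e}{\bm r}-\tfrac12\|\bm e\|^2\big)\le\Lambda_\bt(\bm r)+(j+1)\log2.
\]
For each fixed $\omega$, apply the Donsker--Varadhan inequality $\E_\alpha\varphi\le\KL(\alpha\|\beta)+\log\E_\beta\exp\varphi$. Here $\alpha$ is the true law of $(\bm y^j,\bm y^{j-1})$, $\beta$ is the simulated law, and $\varphi=\ip{\bm e^j}{\bm r}-\frac12\|\bm e^j\|^2$. Both laws are products over the two levels. Averaging over $\omega$ and using \eqref{eq:KL},
\[
\E\ip{\bm e^j}{\bm r}\le\tfrac12\E\|\bm e^j\|^2+\mathcal I_j+\mathcal I_{j-1}+\E\Lambda_\bt(\bm r)+(j+1)\log2.
\]
By \eqref{eq:mmse}, $\frac12\E\|\bm e^j\|^2\le2\mathcal I_j+8\mathcal I_{j-1}$.

Multiply by $2^{-j}$ and sum over $j\ge1$. The left side telescopes to $\E\ip{\bm g}{\bm r}/\sqrt T$, because $\bm g^j\to\bm g$ and $\bm r$ takes finitely many values. Hence
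\[
\E\Phi_2\le\sum_{j\ge1}2^{-j}\big(3\mathcal I_j+9\mathcal I_{j-1}+(j+1)\log2\big).
\]
Now \eqref{eq:sumI} gives the second inequality of \eqref{eq:goal}.
\end{proof}

\section{Proof of Theorem~\ref{thm:privacy}}\label{app:privacy}
\begin{proof}
First fix $\bt$. Let $\phi$ be the standard Gaussian density on $\R^{pT}$, and let $\tilde{\mathcal E}$ be the law of a decoy multiplied by a random sign. The client's noise divided by $\sigma_i$ has the smooth positive density
\[
q=(1-\delta)\sum_{k\ge0}\delta^k\,\phi*\tilde{\mathcal E}^{*k}.
\]
Dropping the term $k=0$ shows that $q\ge\delta\,q*\tilde{\mathcal E}$.

Since $q$ is a mixture of translates of $\phi$, the function $\log q(\bm x)+\|\bm x\|^2/2$ is convex. With $\bm r=-\nabla\log q(\bm x)$, this gives
\[
q(\bm x-\bm e)\ge q(\bm x)\exp\big(\ip{\bm e}{\bm r}-\tfrac12\|\bm e\|^2\big)\qquad\text{for all }\bm e.
\]
Integrating against $\tilde{\mathcal E}$, we find
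\[
q(\bm x)\ge\delta\,q(\bm x)\,\E_{\bm e\sim\mathcal E_\bt}\big[\cosh\ip{\bm e}{\bm r}\,\exp(-\|\bm e\|^2/2)\big].
\]
Thus $\Lambda_\bt(\bm r)\le\log(1+1/\delta)$. By \eqref{eq:hidden}, $|\ip{\bm g}{\nabla\log q(\bm x)}|\le\Delta$ for the reply sequence $\bm g$ of every record and at every point $\bm x$.

Replacing one record translates the argument of $q$ by $(\bm g-\bm g')/\sigma_i$. Integrating the gradient along this segment, the log-density of the replies changes by at most $2\Delta/\sigma_i=\epsilon_i$.

Now let the queries be adaptive. Fix the coins and the data of all other parties, so that $\theta_t$ is a function of the client's earlier replies. Let $\mathcal S_\bt$ be the set of reply sequences that lead to the query sequence $\bt$. These finitely many sets partition $\R^{pT}$. The reply in round $t$ depends only on the client's records, its coins and $\theta_{\le t}$. Hence any measurable subset of $\mathcal S_\bt$ has the same probability in the adaptive run as in the run with the fixed queries $\bt$. Summing the fixed-query inequality over $\bt$ completes the proof.
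\end{proof}

\section{Proofs of Lemma~\ref{lem:reduction} and Theorem~\ref{thm:upper}}\label{app:upper}
\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Insert $-f^*(g_t)\le f(\theta^*)-\ip{g_t}{\theta^*}$ into \eqref{eq:useful} and average over the records. On every run,
\[
F(\bar\theta)-F(\theta^*)\le\frac1T\sum_t\ip{\bar g_t}{\theta_t-\theta^*}+\frac MT.
\]
Replacing $\theta_t$ by $x_t$ costs at most $M/T$. The excess loss always lies in $[0,M]$, and some $k_i$ is nonzero with probability at most $N\delta=1/T$. Passing from $\E$ to $\E_0$ therefore costs at most another $M/T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The function $\Psi$ is smooth and convex, and $\nabla\Psi(s)=\E\nabla h_\Theta(s+Z)\in\Theta$. Gaussian integration by parts gives
\[
\operatorname{tr}\nabla^2\Psi(s)=\E\ip{\nabla h_\Theta(s+Z)}Z\le w(\Theta).
\]
The Hessian is positive semidefinite, so its operator norm is also at most $w(\Theta)$.

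Let $s_t=-\gamma\sum_{\tau<t}\hat g_\tau$. Under $\E_0$ we have $s_{t+1}=s_t-\gamma\bar g_t-\gamma\sigma z_t$, where $s_t$ and $\bar g_t$ are determined before $z_t$ is drawn. By the heat equation, the Gaussian term raises the mean of $\Psi$ by at most $\gamma^2\sigma^2w(\Theta)/2$. Taylor's formula handles the other term, and we get
\[
\E_0\Psi(s_{t+1})\le\E_0\big[\Psi(s_t)-\gamma\ip{\bar g_t}{x_t}\big]+\tfrac12\gamma^2(\rho^2+\sigma^2)\,w(\Theta).
\]
Moreover, $\Psi(s_1)=w(\Theta)$ and $\E_0\Psi(s_{T+1})\ge\E_0\ip{s_{T+1}}{\theta^*}=-\gamma\,\E_0\sum_t\ip{\bar g_t}{\theta^*}$. Summing over $t$,
\[
\frac1T\,\E_0\sum_t\ip{\bar g_t}{x_t-\theta^*}\le w(\Theta)\Big(\frac1{\gamma T}+\frac{\gamma(\rho^2+\sigma^2)}2\Big)=w(\Theta)\sqrt{\frac{2(\rho^2+\sigma^2)}T}.
\]
The theorem follows from Lemma~\ref{lem:reduction}, \eqref{eq:basic} and $\sigma\le C\sqrt T\,w(K)\,\nu L^{5/2}$.
\end{proof}

\section{Proof of Corollary~\ref{cor:strong}}\label{app:strong}
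\begin{proof}
Here $\rho=\xi_1$ and $w(K)^2\le2\xi_1^2\log(2p)$. For $\theta\in\Theta$,
\[
\tfrac\mu2\|\theta-\theta^*\|^2\le F(\theta)-F(\theta^*)\le\rho\|\theta-\theta^*\|.
\]
Hence $\operatorname{diam}\Theta\le4\rho/\mu$ and $M\le4\rho^2/\mu$.

Run FedDecoy $J=\log_2T$ times. Run $j$ uses the budgets $c_j\epsilon_i$, where $c_j=(1-2^{-1/2})\,2^{-(J-j)/2}$. Since $\sum_jc_j\le1$, the combined protocol is private. In each run, $x_1$ is the output of the previous run (any point of $\Theta$ in the first run), and $x_{t+1}$ is the Euclidean projection of $x_t-\frac4{\mu T}\hat g_t$ onto $\Theta$. Expanding $\|x_{t+1}-\theta^*\|^2$ and summing over $t$ gives, conditionally on $x_1$,
\[
\frac1T\,\E_0\sum_t\ip{\bar g_t}{x_t-\theta^*}\le\frac\mu8\|x_1-\theta^*\|^2+\frac{2(\rho^2+p\sigma^2/c_j^2)}{\mu T}.
\]
Let $G_j$ be the expected excess loss after run $j$, so $G_0\le M$. Lemma~\ref{lem:reduction} and strong convexity give
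\[
G_j\le\frac{G_{j-1}}4+\frac C\mu\Big(\frac{\rho^2}T+2^{J-j}p\,w(K)^2\nu^2L^5\Big).
\]
Unrolling this recursion yields $G_J\le\frac C\mu\big(\rho^2/T+p\,w(K)^2\nu^2L^5\big)$. Finally, $\E\|\hat\theta-\theta^*\|^2\le2G_J/\mu$.
\end{proof}

\section{Proof of Lemma~\ref{lem:subspace}}\label{app:subspace}
\begin{proof}
Write $\ell_K$ and $\ell_\Theta$ for $\ell_K(V)$ and $\ell_\Theta(V)$.

\emph{Step 1: Random data.}
Let $m_i=\lfloor k/\epsilon_i\rfloor$, so that $k/(2\epsilon_i)\le m_i\le n_i$. Put
\[
a_i=\frac{m_i}{2\ell_K},\qquad a=\Big(\sum_ia_i^2\Big)^{1/2}\ge\frac{kn\nu}{4\ell_K}.
\]
Independently for each $i$, let $\tau_i$ have the law of $a_iZ_V$ conditioned on $\|Z_V\|_K\le2\ell_K$. This event has some probability $\eta\ge1/2$. Give client $i$ exactly $m_i$ copies of the vector $\tau_i/m_i\in K$, and let its other vectors be zero. Then $\bar g=\frac1n\sum_i\tau_i\in K\cap V$.

\emph{Step 2: The average remains hidden.}
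The $\tau_i$ are independent given $\Pi$. This is the usual rectangle property of protocols: given the earlier messages, each message depends only on the input and the coins of its sender.

Changing $\tau_i$ changes at most $m_i$ records, and $m_i\epsilon_i\le k$. By group privacy, the density of $\tau_i$ on $V$ given $\Pi$ is at most $e^k$ times its prior density. It is therefore at most
\[
2e^k(2\pi a_i^2)^{-k/2}\le\Big(\frac{4e^2}{2\pi a_i^2}\Big)^{k/2}.
\]
Bobkov and Chistyakov \cite{bc} proved that if independent vectors in $\R^k$ have densities bounded by $D_i$, then their sum has a density bounded by a number $D$ with $D^{-2/k}\ge e^{-1}\sum_iD_i^{-2/k}$. Given $\Pi$, the density of $n\bar g$ is thus at most $(4e^3/(2\pi a^2))^{k/2}$. A ball of radius $r$ meets $V$ in volume at most $(2\pi er^2/k)^{k/2}$. Consequently, for every function $v$ of the transcript,
\begin{equation}\label{eq:smallball}
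\Pr\Big\{\|\bar g-v\|\le\frac{a\sqrt k}{8e^2n}\Big\}\le4^{-k}\le\frac14.
\end{equation}
This proves the claim about $\E\|\hat g-\bar g\|^2$.

\emph{Step 3: The average is small in the norm of $\Theta$.}
Let $Y_i$ equal $\tau_i$ with probability $\eta$. Otherwise, draw $Y_i$ independently from the law of $a_iZ_V$ conditioned on the complementary event. Then the $Y_i$ are independent, $Y_i$ has the law of $a_iZ_V$, and $\E[Y_i\mid\tau_i]=\eta\tau_i$ by symmetry. Jensen's inequality gives
\[
\E\|n\bar g\|_\Theta\le2\,\E\Big\|\sum_iY_i\Big\|_\Theta=2a\ell_\Theta.
\]
Put $\beta=8a\ell_\Theta/n$ and $U=K\cap\beta\Theta$. By Markov's inequality, $\bar g\in U$ with probability at least $3/4$.

\emph{Step 4: The losses.}
Let
\[
R(\theta)=\max_{v\in U}\Big\{\ip v\theta-\frac{\|v\|^2}{2\beta}\Big\},
\]
and let $v(\theta)$ be the maximizer. To a vector $g\in K$ we attach the loss $\frac12(R(\theta)-\ip g\theta)$, which belongs to $\mathcal F$ because $U\subset K$.

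Suppose $\bar g\in U$. Then $\bar g/\beta\in\Theta$ and $F(\bar g/\beta)=-\|\bar g\|^2/(4\beta)$. Strong concavity of the maximization gives, for every $\theta$,
\[
R(\theta)\ge\ip{\bar g}\theta-\frac{\|\bar g\|^2}{2\beta}+\frac{\|\bar g-v(\theta)\|^2}{2\beta}.
\]
Hence $F(\hat\theta)-F(\theta^*)\ge\|\bar g-v(\hat\theta)\|^2/(4\beta)$. By \eqref{eq:smallball} and Step 3, with probability at least $1/2$ the excess loss is at least
\[
\frac{a^2k}{256e^4n^2\beta}=\frac{ak}{2048e^4n\ell_\Theta}\ge\frac{ck^2\nu}{\ell_K\ell_\Theta}.
\]
This proves the bound on the risk.

Finally, given an estimate $\hat g$ for the one-query problem, let $\hat\theta$ minimize $R(\theta)-\ip{\hat g}\theta$ on $\Theta$. Its excess loss is at most $h_\Theta(\hat g-\bar g)$. The same lower bound therefore applies to $\E h_\Theta(\hat g-\bar g)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:geometry}}\label{app:geometry}
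\begin{proof}
The product in \eqref{eq:W} is continuous in $A$ and invariant under scaling of $A$. Both bodies contain a ball, so the product is at least a positive multiple of $\|A\|\,\|A^{-1}\|$. The infimum is therefore attained, and we change variables so that it is attained at the identity.

For $S\in\{K,\Theta\}$, let $H_S=\E[\nabla h_S(Z)Z^\top]$. This is the Hessian at $0$ of the convex function $x\mapsto\E h_S(x+Z)$, so it is symmetric and positive semidefinite. Its trace is $w(S)$. For a symmetric matrix $B$, the derivative of $w((I+sB)S)$ at $s=0$ is $\operatorname{tr}(BH_S)$. Stationarity of the product gives
\[
\frac{H_K}{w(K)}=\frac{H_\Theta}{w(\Theta)}=:H,\qquad\operatorname{tr}H=1.
\]

Pisier's $K$-convexity theorem \cite[Ch.~2]{pisier} states that for any $p$-dimensional normed space $X$, the projection $\varphi\mapsto\big(z\mapsto\E[\varphi(Z)Z^\top]z\big)$ has norm at most $C\log(2p)$ on the Gaussian space $L^2(X)$. We apply it to $\varphi=\nabla h_S$, which takes values in $S$, with the norm $\|\cdot\|_S$. This gives
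\[
\E\|HZ\|_S\le\frac{C\log(2p)}{w(S)}\qquad(S\in\{K,\Theta\}).
\]

Let $\alpha_1\ge\dots\ge\alpha_p$ be the eigenvalues of $H$. They sum to one, so some $k$ satisfies $\alpha_k\ge1/(k(1+\log p))$. Let $V$ be spanned by the first $k$ eigenvectors. Then $HZ$ has the law of $\alpha_kZ_V$ plus an independent centered Gaussian vector. By Jensen's inequality,
\[
\ell_S(V)\le\frac{\E\|HZ\|_S}{\alpha_k}\le\frac{Ck\log^2(2p)}{w(S)}.
\]
Multiplying the bounds for $S=K$ and $S=\Theta$, and using $w(K)w(\Theta)=W(K,\Theta)$, completes the proof.
\end{proof}

\end{document}
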